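\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm{d}}

\title{What Mini-Batch Gromov-Wasserstein Learns:\\ A Canonical Mixture, and a Single Coupling\\ after Random Re-Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural solvers for the entropic Gromov-Wasserstein problem, such as GENOT, are trained on pairs drawn from optimal mini-batch couplings. The problem is non-convex and may have many solutions, so this training signal can blend incompatible alignments. We prove two theorems about this phenomenon. They hold for every continuous cost on compact spaces and every regularization $\varepsilon>0$, in the balanced, unbalanced and fused settings, with no convexity or non-degeneracy assumption. First, as the batch size grows, the optimal mini-batch coupling converges in law to a random population solution whose distribution does not depend on tie-breaking. The training signal therefore converges to a canonical mixture. This can fail at $\varepsilon=0$. Second, an arbitrarily small random re-weighting of the two marginals almost surely makes the solution unique, with the cost unchanged. The mini-batch bias is then $O(1/n)$ in total variation. This gives a simulation-free remedy for mixtures that requires no shared features. The proofs combine Ax's functional transcendence theorem with an elimination argument on Gaussian space.
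\end{abstract}

\section{Introduction}

\textbf{Neural Solvers for Quadratic Optimal Transport.}
The Gromov-Wasserstein (GW) problem \cite{memoli} and its entropic version \cite{peyre} align distributions on different spaces, for example cells measured in two modalities \cite{scot}. GENOT, due to Klein, Uscidda, Theis and Cuturi \cite{genot}, turns a discrete solver into a generative model of the alignment. It solves the problem on two mini-batches, draws pairs from the resulting coupling, and trains a conditional flow on those pairs. It accepts any cost, as well as fused terms and relaxed marginal constraints.

\textbf{The Mixture Problem.}
Different batches may favor different solutions, and the model then learns their average. This is the first limitation listed in \cite{genot}, where three remedies are proposed. A fused term requires features shared by the two spaces. A change of cost helps on some data. An initialization scheme is always available, but it solves a neural ODE at every training step. All three are supported empirically. This leaves three questions:
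\begin{itemize}
\item \textbf{Q1}: Does the training signal converge as the batch size grows?
\item \textbf{Q2}: Is the limit determined by the problem, or does it depend on how the solver breaks ties?
\item \textbf{Q3}: Can mixtures be removed for every cost, without simulation or shared features?
\end{itemize}
Standard arguments do not settle these questions. The solutions may form a singular continuum, and distinct solutions may respond identically, to first order, to every change of the marginals.

\textbf{Contributions.}
We answer all three questions for exact mini-batch solvers.
\begin{itemize}
\item The optimal mini-batch coupling always has a limit law, and this law does not depend on tie-breaking (Thm.~\ref{thm:limit}).
\item For every cost and every pair of marginals, a random re-weighting almost surely yields a unique solution (Thm.~\ref{thm:unique}).
\item Drawing one small re-weighting before training therefore removes the mixture (Cor.~\ref{cor:remedy}).
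\item Without entropy, the training signal can oscillate forever between two solutions (\S\ref{sec:examples}).
\end{itemize}

\section{Background}

\textbf{Notations.}
Let $\X,\Y$ be compact metric spaces, $\Z=\X\times\Y$ and $\T=\X\sqcup\Y$. A \emph{pair} $\rho=(\mu,\nu)$ consists of probability measures on $\X$ and $\Y$. We also view it as a measure on $\T$. Pairs carry the weak topology. For a measure $\sigma$, we write $\sigma(f)=\int f\dd\sigma$, and $\|\sigma\|$ is the total mass of $|\sigma|$. The marginals of a measure $\pi$ on $\Z$ are $\pi_1,\pi_2$. For a kernel $K$, we put $K\sigma=\int K(\cdot,z)\dd\sigma(z)$ and $\langle\sigma',K\sigma\rangle=\sigma'(K\sigma)$.

\textbf{Quadratic Entropic OT.}
Fix a continuous symmetric $K:\Z^2\to\R$, $\varepsilon>0$ and $\lambda_1,\lambda_2\in(0,\infty]$. Let $\Sol(\rho)$ be the set of probability measures on $\Z$ that minimize
\begin{equation}\label{eq:Q}\tag{Q}
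F_\rho(\pi)=\langle\pi,K\pi\rangle+\varepsilon\kl(\pi|\mu\otimes\nu)+\lambda_1\kl(\pi_1|\mu)+\lambda_2\kl(\pi_2|\nu).
\end{equation}
An infinite $\lambda_i$ denotes a hard marginal constraint, and the problem is \emph{balanced} if both are infinite. Entropic GW corresponds to the symmetrization of $K=|c_\X(x,x')-c_\Y(y,y')|^2$. A fused cost $c$ is included by adding $(c(z)+c(z'))/2$ to $K$.

\textbf{Unbalanced Extensions.}
The unbalanced problem of \cite{sejourne,genot} allows any mass and uses the divergence $\kl(\alpha\otimes\alpha|\beta\otimes\beta)$. At $m\pi$, with $\pi$ a probability measure, its objective is
\[
m^2\widetilde F_\rho(\pi)+(\varepsilon+\lambda_1+\lambda_2)(m^2\log m^2-m^2+1),
\]
where $\widetilde F$ is \eqref{eq:Q} with $\varepsilon,\lambda_1,\lambda_2$ doubled. Its normalized solutions are the minimizers of $\widetilde F_\rho$, so \eqref{eq:Q} covers this case too.

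\textbf{The Training Signal.}
Let $\rho_n=(\mu_n,\nu_n)$ be the empirical measures of two independent batches of $n$ i.i.d.\ points. Let $\hat\pi_n\in\Sol(\rho_n)$ be any measurable, possibly randomized, choice. A training pair has law
\[
\bar\pi_n=\E[\hat\pi_n].
\]
The GENOT loss is linear in the coupling. Its average over batches is thus the flow matching loss for the conditionals of $\bar\pi_n$.

\section{What Mini-Batch Training Learns}

In \S\ref{sec:limit} we answer \textbf{Q1} and \textbf{Q2}. In \S\ref{sec:unique} we prove generic uniqueness, and in \S\ref{sec:alg} we use it to answer \textbf{Q3}. Proofs are in App.~\ref{app:proofs}.

\subsection{The Canonical Mixture}\label{sec:limit}

\begin{theorem}[Existence of the limit]\label{thm:limit}
For every pair $\rho$ there is a random element $\Pi$ of $\Sol(\rho)$, whose law depends only on $(K,\varepsilon,\lambda_1,\lambda_2,\rho)$, such that the following hold for every choice of $\hat\pi_n$.
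\begin{enumerate}
\item With probability tending to one, $\Sol(\rho_n)$ has exactly one element.
\item $\hat\pi_n$ converges in law to $\Pi$, for the weak topology.
\item $\|\bar\pi_n-\E\Pi\|\to0$.
\end{enumerate}
\end{theorem}

\textbf{Which Solutions Appear?}
In the balanced case, each solution $\pi$ has density $\exp((f_1\oplus f_2-2K\pi)/\varepsilon)$ with respect to $\mu\otimes\nu$. We call $f_\pi=(f_1,f_2)$ its potentials. They are determined on the supports up to constants. Let $\mathbb G$ be the centered Gaussian process, linear in $f$, with $\Var\,\mathbb G(f)=\Var_\mu f_1+\Var_\nu f_2$.

\begin{proposition}[Properties of the mixture]\label{prop:mixture}
\leavevmode
\begin{enumerate}
\item If homeomorphisms $\alpha$ of $\X$ and $\beta$ of $\Y$ preserve $\mu$, $\nu$ and $K$, then $(\alpha\times\beta)_\sharp\Pi$ has the same law as $\Pi$.
\item In the balanced case, $\Pi$ can be coupled with $\mathbb G$ so that it almost surely minimizes $\pi\mapsto\mathbb G(f_\pi)$ over $\Sol(\rho)$. If two solutions have different potentials, modulo constants on the supports, then $\Pi$ is not deterministic.
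\end{enumerate}
\end{proposition}

When the potentials fail to distinguish solutions, the choice is made by higher-order sampling fluctuations. Thm.~\ref{thm:limit} shows that these always produce a limit law.

\subsection{Re-Weighting Makes the Solution Unique}\label{sec:unique}

For $a\in C(\T)$, define the re-weighted pair
\[
\rho^a=\Big(\frac{e^a\mu}{\mu(e^a)},\frac{e^a\nu}{\nu(e^a)}\Big).
\]
A \emph{random field} is an almost surely uniformly convergent series $a=\sum_j\zeta_je_j$. Here the deterministic functions $e_j$ span a dense subspace of $C(\T)$, and the $\zeta_j$ are independent real random variables with densities. On a finite data set, one independent continuous random number per point is a random field.

\begin{theorem}[Generic uniqueness for every cost]\label{thm:unique}
There is a weakly open set $\mathcal R$ of pairs with the following properties.
\begin{enumerate}
\item If $\rho\in\mathcal R$, then $\Sol(\rho)$ has a single element $\pi^\star$, and $\|\bar\pi_n-\pi^\star\|\le C_\rho/n$.
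\item For every pair $\rho$, the set $\{a:\rho^a\in\mathcal R\}$ is open and dense in $C(\T)$.
\item For every pair $\rho$ and every random field $a$, almost surely $\rho^a\in\mathcal R$.
\end{enumerate}
\end{theorem}

\textbf{Why Do the Marginals Suffice?}
On two spaces of $N$ points, a re-weighting has $2N-2$ parameters, while a coupling has about $N^2$. Differentiating the optimal value shows only that generically all solutions have the same marginals and potentials. The remaining step uses the transcendence of the logarithm. Suppose two branches of solutions $p,q$ tie on an open set of marginals. Ax's theorem implies that every polynomial identity between them survives a common rescaling of rows and columns. Then $p$ and $q$ have equal marginals after every such rescaling, which forces $p=q$.

To pass to general spaces, we show that the pattern of critical points stabilizes along typical small perturbations of $\rho$. These perturbations include both mini-batches and re-weightings. Thus the result for finite supports transfers to both.

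\subsection{A Simulation-Free Remedy}\label{sec:alg}

Choose $s>0$ and modify training as follows.
\begin{enumerate}
\item Before training, draw one random field $a$ with $\|a\|_\infty\le s$.
\item When forming a batch, keep each sampled point $z\in\T$ with probability $e^{a(z)-s}$, until there are $n$ points in each space.
\item Run the usual GENOT step on this batch.
\end{enumerate}
Let $\bar\pi_n^a$ be the resulting training signal, conditionally on $a$.

\begin{corollary}\label{cor:remedy}
For every $\rho$ and $\delta>0$, and all small enough $s>0$, there almost surely exist $\pi^\star\in\Sol(\rho)$ and $C_a<\infty$ such that $\|\bar\pi_n^a-\pi^\star\|\le\delta+C_a/n$ for all $n$.
\end{corollary}

\section{Related Work and Discussions}

\textbf{Mini-Batch Couplings.}
Averaged mini-batch plans are studied in \cite{fatras}. Bo\"it\'e, Delon and Nadjahi \cite{boite} prove their convergence for linear OT with a unique optimal plan. For entropic GW, sample complexity and limit laws of the optimal value are developed in \cite{zhang,limitlaws,lichen}. Our question is which optimizer the sample selects when there are several.

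\textbf{Uniqueness.}
Rioux, Goldfeld and Kato \cite{rioux} prove uniqueness for squared Euclidean costs when $\varepsilon$ is large. Uniqueness after adding a generic linear functional is classical; see for example Ma\~n\'e \cite{mane}. Here that would amount to adding a generic fused cost on $\X\times\Y$. We know of no earlier theorem that keeps an arbitrary cost fixed and varies only the marginals.

\textbf{Metastates.}
In statistical mechanics, the law of $\Pi$ would be called a metastate \cite{aw,ns}. The closest precedent for Thm.~\ref{thm:limit} is due to Iacobelli and K\"ulske \cite{ik}. They treat mean-field models with finitely many types, assuming finitely many non-degenerate minimizers with distinct first variations. The Gaussian rule in Prop.~\ref{prop:mixture} is the analogue of their formula. Thm.~\ref{thm:limit} needs none of these assumptions.

\textbf{Tools.}
Our finite-dimensional reduction is a variant of the variational forms in \cite{zhang,houry,discrete}, and its linearization follows the approach of \cite{carlier}. Elimination by Weierstrass preparation and Tarski's theorem comes from semianalytic geometry; see \cite{denef}. Gaussian limits of symmetric statistics \cite{dynkin} and the locality of derivatives on Gaussian space \cite{bh} are also classical. The new steps are the use of Ax's theorem \cite{ax} to exclude ties, and the transfer of analytic identities from the Gaussian limit back to finite batches.

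\section{Examples}\label{sec:examples}

\textbf{Both marginals must be re-weighted.}
Consider the balanced problem on $\X=\Y=\{\pm1\}$ with uniform marginals and the discrete metric. With $w=\pi(x=y)$, the objective is
\[
2w(1-w)+\varepsilon\big[w\log(2w)+(1-w)\log(2-2w)\big].
\]
For $\varepsilon<1$ there are two solutions, exchanged by $y\mapsto-y$. Both have constant potentials, so the first-order Gaussian rule does not choose between them. By symmetry, $\Pi$ is uniform on them and $\E\Pi=\mu\otimes\nu$. A small re-weighting of $\mu$ alone preserves the symmetry and leaves at least two solutions.

\textbf{Without entropy, the limit need not exist.}
Take $\varepsilon=0$ in the balanced problem, with $\X=\Y=\{\pm1\}\times[0,1]$ and uniform marginals. Let $c_\X,c_\Y$ be the discrete metric on the signs. Add the fused cost
\[
c\big((s,x),(s',y)\big)=\omega_{ss'}(|x-y|),\qquad
\omega_\pm(r)=\frac{2\pm\sin\log\log(e/r)}{\log(e/r)},\qquad\omega_\pm(0)=0.
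\]
Both $\omega_\pm$ are continuous and increasing on $[0,1]$. With $w=\pi(s=s')$, the objective is $2w(1-w)+\pi(c)$. It has exactly two minimizers, given by $y=x$ and $s'=\pm s$.

Split $[0,1]$ into equal intervals of length about $(\log n)^4/n$. For either sign, matching batch points within these intervals leaves a fraction $O_P((\log n)^{-2})$ unmatched. This gives plans with objective at most
\begin{equation}\label{eq:osc}
\big(2\pm\sin\log\log n+o_P(1)\big)/\log n .
\end{equation}
Hence an optimal plan has $w(1-w)\to0$ in probability. Only an $o_P(1)$ fraction of source points have a target within distance $1/(n\log n)$. So \eqref{eq:osc} is also a lower bound, with the plus sign when $w\to1$ and the minus sign when $w\to0$. Therefore $\bar\pi_n(s=s')$ tends to $0$ along batch sizes with $\sin\log\log n\ge1/2$. It tends to $1$ along those with $\sin\log\log n\le-1/2$.

\textbf{Conclusion.}
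With any positive entropic regularization, exact mini-batch GW training has a well-defined limiting target, which is a canonical mixture of solutions. One random re-weighting of the marginals replaces that mixture by a single coupling, for every continuous cost.

\begin{thebibliography}{99}\small
\bibitem{genot} D. Klein, T. Uscidda, F. Theis, M. Cuturi. GENOT: Entropic (Gromov) Wasserstein flow matching with applications to single-cell genomics. NeurIPS, 2024. arXiv:2310.09254.
\bibitem{memoli} F. M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. Found. Comput. Math. 11, 2011.
\bibitem{peyre} G. Peyr\'e, M. Cuturi, J. Solomon. Gromov-Wasserstein averaging of kernel and distance matrices. ICML, 2016.
\bibitem{scot} P. Demetci et al. SCOT: Single-cell multi-omics alignment with optimal transport. J. Comput. Biol. 29, 2022.
\bibitem{sejourne} T. S\'ejourn\'e, F.-X. Vialard, G. Peyr\'e. The unbalanced Gromov Wasserstein distance: conic formulation and relaxation. NeurIPS, 2021.
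\bibitem{fatras} K. Fatras et al. Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792.
\bibitem{boite} S. Bo\"it\'e, J. Delon, K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174.
\bibitem{zhang} Z. Zhang, Z. Goldfeld, Y. Mroueh, B. Sriperumbudur. Gromov--Wasserstein distances: entropic regularization, duality and sample complexity. Ann. Statist. 52, 2024.
\bibitem{limitlaws} G. Rioux, Z. Goldfeld, K. Kato. Limit laws for Gromov-Wasserstein alignment with applications to testing graph isomorphisms. arXiv:2410.18006.
\bibitem{lichen} P. Li, X. Chen. Quantitative stability and sample complexity for regularized Gromov-Wasserstein distance. arXiv:2610.14562.
\bibitem{rioux} G. Rioux, Z. Goldfeld, K. Kato. Entropic Gromov-Wasserstein distances: stability and algorithms. arXiv:2306.00182.
\bibitem{mane} R. Ma\~n\'e. Generic properties and problems of minimizing measures of Lagrangian systems. Nonlinearity 9, 1996.
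\bibitem{aw} M. Aizenman, J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. Comm. Math. Phys. 130, 1990.
\bibitem{ns} C. Newman, D. Stein. Metastate approach to thermodynamic chaos. Phys. Rev. E 55, 1997.
\bibitem{ik} G. Iacobelli, C. K\"ulske. Metastates in finite-type mean-field models: visibility, invisibility, and random restoration of symmetry. J. Stat. Phys. 140, 2010.
\bibitem{houry} G. Houry, J. Feydy, F.-X. Vialard. Gromov-Wasserstein at scale, beyond squared norms. arXiv:2602.06658.
\bibitem{discrete} G. Rioux, J. Marks, R. Passeggeri, Z. Goldfeld. Discrete Gromov-Wasserstein duality: algorithms and isomorphism testing. arXiv:2609.03094.
\bibitem{carlier} G. Carlier, M. Laborde. A differential approach to the multi-marginal Schr\"odinger system. SIAM J. Math. Anal. 52, 2020.
\bibitem{denef} J. Denef, L. van den Dries. $p$-adic and real subanalytic sets. Ann. of Math. 128, 1988.
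\bibitem{dynkin} E. Dynkin, A. Mandelbaum. Symmetric statistics, Poisson point processes, and multiple Wiener integrals. Ann. Statist. 11, 1983.
\bibitem{bh} N. Bouleau, F. Hirsch. \emph{Dirichlet Forms and Analysis on Wiener Space}. De Gruyter, 1991.
\bibitem{ax} J. Ax. On Schanuel's conjectures. Ann. of Math. 93, 1971.
\bibitem{anselone} P. Anselone. \emph{Collectively Compact Operator Approximation Theory and Applications to Integral Equations}. Prentice-Hall, 1971.
\bibitem{vdm} L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. Israel J. Math. 85, 1994.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Limitations}
\begin{itemize}
\item The results concern global solutions of the mini-batch problems. Errors from local solvers and from network training are not covered.
\item The cost is a fixed continuous function. A cost re-estimated on every batch is not covered.
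\item Thm.~\ref{thm:limit} gives no rate. The constant in Cor.~\ref{cor:remedy} depends on the instance and on the re-weighting, and may grow as $s\to0$.
\end{itemize}

\section{Propositions and Proofs}\label{app:proofs}

Dividing \eqref{eq:Q} by $\varepsilon$, we assume $\varepsilon=1$. A map between real Banach spaces is \emph{analytic} if it is locally the sum of a normally convergent power series.

\subsection{Reduction to an analytic function of finitely many variables}

By Stone--Weierstrass, $K$ is uniformly within $1/8$ of a finite sum of kernels $\pm\varphi\otimes\varphi$, with $\varphi$ continuous. Collect the functions carrying a minus sign into $\phi:\Z\to\R^r$, taking $\phi=0$ and $r=1$ if there are none. Then $K_0(z,z')=K(z,z')+\phi(z)\cdot\phi(z')$ satisfies
\begin{equation}\label{eq:K0}
\langle\sigma,K_0\sigma\rangle\ge-\|\sigma\|^2/8
\end{equation}
for every real signed measure $\sigma$. Fix a closed cube $\Theta$ whose interior contains $\phi(\Z)$, and set
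\begin{equation}\label{eq:U}
U_\rho(\theta)=\inf_\pi\big\{F_\rho(\pi)+|\theta-\pi(\phi)|^2\big\}.
\end{equation}
A \emph{basic neighborhood} is a set of complex measures on $\T$ of the form
\[
\V=\{\gamma:\|\gamma\|<9,\ |\gamma(\chi_i)|<1\text{ for }i\le I\},\qquad\chi_i\in C(\T).
\]
A map on $\V$, possibly with an additional finite-dimensional argument, is \emph{admissible} if it is bounded, holomorphic for the norm, and continuous for the weak$^*$ topology. That topology is metrizable on $\V$.

\begin{lemma}\label{lem:reduction}
The infimum in \eqref{eq:U} is attained at a unique $\pi_{\theta,\rho}=e^{u_{\theta,\rho}}\mu\otimes\nu$, where $(\theta,\rho)\mapsto u_{\theta,\rho}\in C(\Z)$ is continuous. For every $\rho$ there are a complex neighborhood $\Omega$ of $\Theta$ and a basic neighborhood $\V$ such that $u_{\theta,\rho+\gamma}$ and $U_{\rho+\gamma}(\theta)$ extend to admissible maps on $\Omega\times\V$. They are real at real arguments.
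\end{lemma}

\begin{proof}
\textbf{Step 1: A fixed-point equation.}
Let $\tau_i=\lambda_i/(1+\lambda_i)\in(0,1]$. Consider $w=(f_1,f_2,h)\in C(\X)\times C(\Y)\times C(\Z)$, with $f_1,f_2$ vanishing at fixed base points. Put
\[
u=f_1\oplus f_2-h-\log\int e^{f_1\oplus f_2-h}\dd(\mu\otimes\nu),\qquad\pi=e^u\mu\otimes\nu.
\]
Define $\Phi(w)=(f_1^+,f_2^+,h^+)$ by
\[
h^+=2K_0\pi-2\theta\cdot\phi,\qquad
f_1^+=-\tau_1\log\int e^{f_2-h^+}\dd\nu,\qquad
f_2^+=-\tau_2\log\int e^{f_1-h^+}\dd\mu,
\]
subtracting from each $f_i^+$ its value at the base point. The image of $\Phi$ is bounded and equicontinuous, so Schauder's theorem gives a fixed point.

At a fixed point, the marginal densities $\eta_1=\int e^u\dd\nu$ and $\eta_2=\int e^u\dd\mu$ satisfy
\begin{equation}\label{eq:marg}
\log\eta_i=-f_i/\lambda_i+\text{const}.
\end{equation}
In particular, $\eta_i=1$ if $\lambda_i=\infty$. For any $q$ with finite objective, expand \eqref{eq:U} around $\pi$. The linear terms cancel by \eqref{eq:marg}, and the excess objective is
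\[
\langle q-\pi,K_0(q-\pi)\rangle+\kl(q|\pi)+\sum_{\lambda_i<\infty}\lambda_i\kl(q_i|\pi_i)\ge\tfrac38\|q-\pi\|^2,
\]
by \eqref{eq:K0} and Pinsker's inequality. Thus $\pi$ is the unique minimizer. It determines $h$, then the $f_i$ on the supports up to constants, and then the $f_i$ everywhere through the fixed-point equation. So the fixed point is unique. Moreover,
\begin{equation}\label{eq:Uformula}
U_\rho(\theta)=|\theta|^2+\langle\pi,K_0\pi\rangle-2\theta\cdot\pi(\phi)+\pi(u)+\sum_{\lambda_i<\infty}\lambda_i\pi_i(\log\eta_i).
\end{equation}

\textbf{Step 2: The linearization is invertible.}
At the fixed point, $A=D\Phi$ is compact by Arzel\`a--Ascoli. Suppose $A\dot w=\dot w$, and let $\dot u$ be the corresponding variation of $u$. Then
\[
\pi(\dot u)=0,\qquad\dot h=2K_0(\dot u\pi),\qquad\E_\pi[\dot u\mid x]=-\dot f_1/\lambda_1+\text{const},
\]
and similarly in $y$. Hence $\pi(\dot f_i\dot u)\le0$, and
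\[
\pi(\dot u^2)\le-\pi(\dot h\dot u)=-2\langle\dot u\pi,K_0(\dot u\pi)\rangle\le\tfrac14\pi(\dot u^2).
\]
So $\dot u=0$ almost everywhere and $\dot h=0$. The $\dot f_i$ are then constant on the supports, and the linearized equations make them zero everywhere. By the Fredholm alternative, $I-A$ is invertible.

\textbf{Step 3: Extension.}
Let $w_0$ be the fixed point at $(\theta_0,\rho)$. Replace $\rho$ by $\rho+\gamma$ and allow complex arguments. Take $w$ in a small ball around $w_0$, $\theta$ near $\theta_0$, and $\gamma$ in a small basic neighborhood. All arguments of logarithms are then uniformly close to their positive values at $(w_0,\theta_0,0)$. So $\Phi_{\theta,\gamma}(w)$ is bounded and holomorphic there, and weak$^*$ continuous in $\gamma$.

The operators $A_{\theta,\gamma}=D\Phi_{\theta,\gamma}(w_0)$ map the unit ball into one compact set. They converge strongly to $A$ as $(\theta,\gamma)\to(\theta_0,0)$. Under these two conditions, invertibility of $I-A$ implies that $(I-A_{\theta,\gamma})^{-1}$ exists and is uniformly bounded near $(\theta_0,0)$ \cite[Ch.~1]{anselone}. By Cauchy's estimates, after shrinking the neighborhoods,
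\[
w\mapsto w-(I-A_{\theta,\gamma})^{-1}\big(w-\Phi_{\theta,\gamma}(w)\big)
\]
is a $\frac12$-contraction of a fixed ball around $w_0$. Its fixed point $w_{\theta,\gamma}$ is holomorphic, and real at real arguments. It is weak$^*$ continuous because
\[
\|w_{\theta',\gamma'}-w_{\theta,\gamma}\|\le C\|\Phi_{\theta',\gamma'}(w_{\theta,\gamma})-\Phi_{\theta,\gamma}(w_{\theta,\gamma})\|.
\]
For real $\theta$ and a pair $\rho+\gamma$, it is the fixed point of Step 1.

Cover $\Theta$ by finitely many of the resulting balls with real centers, and intersect their basic neighborhoods. By uniqueness, two local solutions agree near any common real $\theta$ and $\gamma=0$. They therefore agree on their convex common domain. Formula \eqref{eq:Uformula} extends $U$.
\end{proof}

The envelope formula gives $\nabla U_\rho(\theta)=2(\theta-\pi_{\theta,\rho}(\phi))$. Thus all critical points lie in the convex hull of $\phi(\Z)$. At a critical point, $h=2K\pi$ and $U_\rho(\theta)=F_\rho(\pi)$. Distinct critical points give distinct couplings. By \eqref{eq:U}, the minimizers of $U_\rho$ correspond bijectively to $\Sol(\rho)$.

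Call a function \emph{Morse} if its critical points in $\Theta$ are non-degenerate and have pairwise distinct values. We define
\[
\mathcal R=\{\rho:U_\rho\text{ is Morse}\}.
\]
Pairs in $\mathcal R$ have a unique solution. The set is weakly open because $\rho\mapsto U_\rho\in C^2(\Theta)$ is continuous.

\subsection{Finite supports}

In this subsection, $\X$ and $\Y$ are replaced by fixed finite subsets. Let $E\subset\R^\Z$ be the space of functions $f_1\oplus f_2$, and let $d=|\X|+|\Y|-2$. Then $\dim E=d+1$, and pairs with full support form an open set of dimension $d$. We use the following form of \cite[Thm.~3]{ax}.

\medskip\noindent\textbf{Ax's theorem.}
\emph{If real analytic functions $s_1,\dots,s_m$ on a ball are $\mathbb Q$-linearly independent modulo constants, then}
\[
\operatorname{trdeg}_\R\R(s_1,\dots,s_m,e^{s_1},\dots,e^{s_m})\ge m+\operatorname{rank}(\partial_is_j).
\]

\begin{lemma}[Polynomial identities survive scaling]\label{lem:scaling}
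Let $d\ge1$. Let $p,q$ be analytic maps from a ball in $\R^d$ to $\R^\Z_{>0}$, where $p$ is an immersion and $\sum_zp_z=1$. Suppose that
\[
\log p=\psi+A(p),\qquad\log q=\psi+A(q)
\]
for a polynomial map $A$ and an $E$-valued function $\psi$. If a polynomial $P$ satisfies $P(p,q)\equiv0$, then at every point of the ball,
\[
P(e^\chi p,e^\chi q)=0\qquad\text{for all }\chi\in E\text{ with }\textstyle\sum_ze^{\chi_z}p_z=1 .
\]
\end{lemma}

\begin{proof}
Put $y=(\log p,\log q)$. Let $T$ be the smallest subspace defined over $\mathbb Q$ such that $y$ takes values in a translate $y_0+T$. Choose any basis $b_1,\dots,b_m$ of $T$ consisting of integer vectors. Write $y=y_0+\sum_js_jb_j$ and $\zeta_j=e^{s_j}$. By minimality of $T$, the $s_j$ satisfy Ax's hypothesis, and their Jacobian has rank $d$.

Every coordinate of $(p,q)$ is a positive constant times a Laurent monomial in $\zeta$. Since $p$ is non-constant and the coefficients are positive, $\sum_zp_z=1$ is a non-trivial algebraic relation. So $\operatorname{trdeg}\R(\zeta)\le m-1$. The assumed equations give $\R(s,\zeta)\subset\R(\zeta,\psi)$, and $\psi$ has $d+1$ coordinates in $E$. Therefore
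\[
m+d\le\operatorname{trdeg}\R(\zeta,\psi)\le\operatorname{trdeg}\R(\zeta)+d+1\le m+d .
\]
Equality holds throughout. Thus $\operatorname{trdeg}\R(\zeta)=m-1$, and the coordinates of $\psi$ are algebraically independent over $\R(\zeta)$.

If a linear form $\ell$ vanishes on $T$, then $\ell(\psi,\psi)=\ell(y_0)-\ell(A(p),A(q))\in\R(\zeta)$. By algebraic independence, $\ell(\chi,\chi)=0$ for all $\chi\in E$. Hence $T$ contains every such $(\chi,\chi)$.

In particular, we may take $b_m=(\mathbf1,\mathbf1)$. The relation $\sum_zp_z=1$ then expresses $\zeta_m$ as a rational function of $\zeta_1,\dots,\zeta_{m-1}$, so these are algebraically independent. After this substitution, $P(p,q)$ must be the zero rational function. Thus $P$ vanishes at every point of $\exp(y_0+T)$ whose first component has sum one. This includes the points in the statement.
\end{proof}

\begin{proposition}\label{prop:finite}
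The set $\mathcal R$ is dense among pairs with any prescribed finite supports.
\end{proposition}

\begin{proof}
If $d=0$, then $U_\rho$ is a paraboloid. Assume $d\ge1$.

\textbf{Step 1: Analytic branches.}
Call a positive probability vector $p$ \emph{stationary} if $\log p+2Kp=b_1\oplus b_2$ for some $b_1,b_2$ satisfying
\begin{equation}\label{eq:stat}
\begin{cases}
p_1=\mu,&\lambda_1=\infty,\\
b_1=(1+\lambda_1)\log\mu-\lambda_1\log p_1+\text{const},&\lambda_1<\infty,
\end{cases}
\end{equation}
and the analogous condition for $\nu$. By \eqref{eq:marg}, critical points of $U_\rho$ give stationary vectors.

Let $V$ be the space of vectors $v$ of sum zero whose marginal $v_i$ vanishes whenever $\lambda_i=\infty$. The Hessian of $F_\rho$ on $V$ is
\begin{equation}\label{eq:hess}
2\langle v,Kv\rangle+\sum_z\frac{v_z^2}{p_z}+\sum_{\lambda_i<\infty}\lambda_i\langle v_i,v_i/p_i\rangle .
\end{equation}
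At a critical point, this form and $\nabla^2U_\rho$ are the two Schur complements of the joint Hessian in \eqref{eq:U}. Both diagonal blocks of that Hessian are positive definite, by \eqref{eq:K0}. So one complement is singular exactly when the other is.

Consequently, a pair outside $\mathcal R$ has either (i) two distinct stationary vectors with equal objective, or (ii) a stationary vector at which \eqref{eq:hess} is singular. Both conditions are definable in $\R_{\mathrm{an},\exp}$, which is o-minimal and has analytic cell decomposition \cite{vdm}. If $\mathcal R$ were not dense, one of the conditions would hold on a ball. By definable choice and cell decomposition, its witnesses could be chosen analytic in $\rho$ on a smaller ball.

Any such branch $p$ is an immersion, because \eqref{eq:stat} recovers $\rho$ analytically from $p$. Put
\[
A(p)=\langle p,Kp\rangle\mathbf1-2Kp,\qquad\psi^p=\log p-A(p)\in E.
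\]

\textbf{Step 2: No persistent tie.}
Suppose $p\ne q$ are branches as in (i). Differentiate $F_\rho(p(\rho))$ with respect to $\mu$. By \eqref{eq:stat}, the derivative, modulo constants, is
\[
b_1-\log\mu\quad\text{if }\lambda_1=\infty,\qquad
-(1+\lambda_1)p_1/\mu\quad\text{if }\lambda_1<\infty.
\]
It must be the same for $q$. In both cases it follows that $p_1=q_1$ and that the two functions $b_1$ agree up to a constant. The same holds for the second marginal. So $\psi^p-\psi^q$ is a constant vector at each $\rho$.

Now $\langle\psi^p,p\rangle=\langle p,Kp\rangle+\sum_zp_z\log p_z$, and the rest of $F_\rho(p)$ depends only on the marginals of $p$. Equality of the objectives gives $\langle\psi^p,p\rangle=\langle\psi^q,q\rangle=\langle\psi^q,p\rangle$. Hence $\psi^p=\psi^q$.

Apply Lemma~\ref{lem:scaling} to the homogeneous identities $p_1=q_1$. We obtain
\[
\sum_ye^{g(y)}(p_{xy}-q_{xy})=0\qquad\text{for every }x\text{ and every }g\in\R^\Y.
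\]
Thus $p=q$, a contradiction.

\textbf{Step 3: No persistent degeneracy.}
In case (ii), take $q=p$ and apply Lemma~\ref{lem:scaling} to the determinant of \eqref{eq:hess}, with denominators cleared. The form is then singular at every normalized scaling $p'$ of $p$. Such scalings can put mass arbitrarily close to one on a point $z_0$. But for $v$ of sum zero,
\[
\sum_z\frac{v_z^2}{p'_z}\ge\frac{(\sum_{z\ne z_0}|v_z|)^2}{1-p'_{z_0}}\ge\frac{\|v\|^2}{4(1-p'_{z_0})}.
\]
So \eqref{eq:hess} is positive definite when $p'_{z_0}$ is close to one, a contradiction.
\end{proof}

\subsection{Gaussian expansion and an identity principle}

We return to compact spaces and fix $\rho$. For a basic neighborhood $\V$, let $\mathcal E_n=\{2(\rho_n-\rho)\in\V\}$. We have $\|\rho_n-\rho\|\le4$, so Hoeffding's inequality shows that $\mathbb P(\mathcal E_n^c)$ is exponentially small.

\begin{lemma}\label{lem:taylor}
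Let $\Psi$ be bounded and holomorphic on $\V$, with Taylor series $\sum_k\Psi_k$ at zero.
\begin{enumerate}
\item If $\Psi$ is admissible, then $\Psi_k(\gamma)=\int\kappa_k\dd\gamma^{\otimes k}$ for continuous symmetric kernels with $\|\kappa_k\|_\infty\le C^{k+1}$.
\item If $\Psi$ is Hilbert-valued and has such a representation with Borel kernels, then
\[
\E\Big[\mathbf1_{\mathcal E_n}\sum_{k>N}\|\Psi_k(\rho_n-\rho)\|\Big]=O(n^{-(N+1)/2}).
\]
The implied constant depends only on $N$, $C$ and $\sup\|\Psi\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\V$ contains the closed norm ball of radius $r_0$. The symmetric form associated with $\Psi_k$ is $\frac1{k!}\partial_{s_1}\cdots\partial_{s_k}\Psi(\sum_is_i\gamma_i)|_{s=0}$. Cauchy's formula on $|s_i|=r_0/k$ bounds its norm by $(e/r_0)^k\sup\|\Psi\|$. The same formula shows that it is weak$^*$ continuous on bounded sets. Evaluate it on Dirac masses to define $\kappa_k$. Approximation by finitely supported measures proves the first claim.

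For the second, write $\rho_n-\rho=\frac1n\sum_i\xi_i$, with $\xi_i=\delta_{X_i}+\delta_{Y_i}-\rho$. These are independent and centered, with norm at most $4$. In the expansion of $\E\|\Psi_k(\rho_n-\rho)\|^2$, a term vanishes if some index appears exactly once. For $k\le n$, at most $\binom nkk^{2k}\le(enk)^k$ terms remain. So
\[
\E\|\Psi_k(\rho_n-\rho)\|\le C(C'k/n)^{k/2}.
\]
For a small $c>0$ and $k\le cn$, successive bounds have ratio at most $1/2$. For $k>cn$, Cauchy's estimate on $\mathcal E_n$ bounds the $k$-th term by $2^{-k}\sup\|\Psi\|$.
\end{proof}

Take $\Omega,\V$ from Lemma~\ref{lem:reduction}, with $\Omega$ bounded, convex and invariant under conjugation. Let $H$ be the real Hilbert space of square-integrable holomorphic functions on $\Omega$ that are real at real points. The map $\gamma\mapsto U_{\rho+\gamma}$ is admissible with values in the complexification of $H$. Write its expansion as
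\[
U_{\rho+\gamma}=U_\rho+\sum_{k\ge1}L_k(\gamma),\qquad
L_k(\gamma)=M_k(\gamma,\dots,\gamma)=\int\kappa_k\dd\gamma^{\otimes k},
\]
where $M_k$ is symmetric and multilinear. Let $\omega_k$ be the modulus of continuity of $\langle\kappa_k(\cdot),\kappa_k(\cdot)\rangle_H$ on $\T^{2k}$. Let $\M$ be the Banach space of real measures carried by the support of $\rho$, with mass zero on each of $\X$ and $\Y$.

\textbf{The Gaussian limit.}
Choose nested finite Borel partitions $\mathcal P_l$ of $\T$, starting with $\mathcal P_0=\{\X,\Y\}$. Require their meshes $\Delta_l\to0$ to satisfy $\omega_k(\Delta_l)\le4^{-l}$ for $k\le l$. We ignore cells of $\rho$-measure zero. Let $S_l\subset\M$ consist of the measures with a $\mathcal P_l$-measurable density with respect to $\rho$, and let $S=\bigcup_lS_l$. Every element of $\M$ is a weak$^*$ limit of a bounded sequence in $S$.

Equip $S_l$ with the $L^2(\rho)$ inner product of densities. Let $D_l$ be independent standard Gaussian vectors in $S_l\ominus S_{l-1}$, and put $G^m=D_1+\dots+D_m$. Then
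\[
\E[D_l\otimes D_l]=\Gamma_l-\Gamma_{l-1},\qquad
\Gamma_l=\sum_{B\in\mathcal P_l}\rho(B)\,\rho(\cdot|B)^{\otimes2}.
\]
Let $\Gamma_\infty$ be the image of $\rho$ on the diagonal. A function with modulus of continuity $\omega$ has integral at most $2\omega(\Delta_l)$ in absolute value against $\Gamma_l-\Gamma_\infty$.

For fixed $\sigma_i\in S$ and $l=\max_il_i\ge2$, Wick's formula now gives
\[
\E\|M_k(\sigma_1,\dots,\sigma_{k-j},D_{l_1},\dots,D_{l_j})\|^2\le C_{k,\sigma}\,\omega_k(\Delta_{l-1}).
\]
Indeed, each non-zero pairing contains the covariance $\Gamma_l-\Gamma_{l-1}$, and every other covariance has norm at most $4$. The square roots of these bounds are summable over $(l_1,\dots,l_j)$. Since $S$ has a countable basis, all the corresponding series are almost surely absolutely convergent.

Multilinear expansion thus defines $L_k(\sigma+\sum_ls_lD_l)$ for $\sigma\in S$ and $s_l\in[0,1]$. It is polynomial in $\sigma$. Put $W_k=L_k(\sum_lD_l)$. Almost surely, for every $k$,
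\begin{equation}\label{eq:paths}
\sup\Big\{\Big\|L_k\Big(G^m+\sum_{l>m}s_lD_l\Big)-W_k\Big\|:s_l\in[0,1]\Big\}\longrightarrow0\qquad(m\to\infty).
\end{equation}

\begin{lemma}[Identity principle]\label{lem:identity}
Write $L=(L_1,\dots,L_N)$ and $W=(W_1,\dots,W_N)$. Let $\Lambda$ be a deterministic Banach-valued analytic map on an open set $O\subset H^N$. Almost surely on the event $\{W\in O,\ \Lambda(W)=0\}$, for all large $m$, the map $\Lambda\circ L$ vanishes on a neighborhood of $G^m$ in $\M$.
\end{lemma}

\begin{proof}
For an analytic map in finite dimension, the zeros near which it does not vanish identically form a Lebesgue-null set. We use this fact twice.

\textbf{Step 1: Removing the Gaussian tail.}
Let $R_M=\sum_{l>M}D_l$, understood through the series above. The vector $G^M$ has a density on $S_M$ and is independent of $R_M$. Hence, almost surely on the given event and for every $M$, the map
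\[
\sigma\longmapsto\Lambda(L(\sigma+R_M))
\]
vanishes near $G^M$ in $S_M$. Choose $m_0$ such that $L$ maps all the points in \eqref{eq:paths}, with $m=m_0$, into $O$. For $M>m\ge m_0$, analytic continuation along the segment from $G^M$ to $G^m$ gives $\Lambda(L(G^m+R_M))=0$. Letting $M\to\infty$ yields $\Lambda(L(G^m))=0$ for every $m\ge m_0$.

\textbf{Step 2: Passing to all measures.}
Apply the same null-set fact to $\Lambda\circ L$ on $S_M$. Almost surely, this map vanishes near $G^M$ in $S_M$ for every $M\ge m_0$. By continuation, it also vanishes near $G^m$ in $S_M$ whenever $M>m\ge m_0$. Thus
\[
\partial_s^j\Lambda(L(G^m+s\gamma))|_{s=0}=0\qquad(j\ge0,\ \gamma\in S).
\]
By the chain rule, the left side is a continuous function of finitely many vectors $M_k(G^m,\dots,G^m,\gamma,\dots,\gamma)$. It is therefore weak$^*$ continuous in $\gamma$ on bounded sets. So it vanishes for all $\gamma\in\M$, and the Taylor series at $G^m$ is zero.
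\end{proof}

\textbf{Typical small perturbations.}
For $t\in\R$ and $\gamma\in\M$ with $t\gamma\in\V$, put
\[
J_N(t,\gamma)=\Big(t,L_1(\gamma),\dots,L_{N-1}(\gamma),\sum_{k\ge N}t^{k-N}L_k(\gamma)\Big),\qquad
\W_N=(0,W_1,\dots,W_N).
\]
The map $J_N$ is analytic. It is obtained from $J_{N+1}$ by a polynomial map, which also sends $\W_{N+1}$ to $\W_N$. Consider the open set
\[
\{(t,\gamma):t\gamma\in\V,\ \|J_N(st,\gamma)-\W_N\|<\delta\text{ for all }s\in[0,1]\}.
\]
By \eqref{eq:paths}, one of its connected components contains $(0,G^m)$ for all large $m$. Call this component $\mathcal C(N,\delta)$. Its slice at $t=0$ is connected, since $(t,\gamma)\mapsto(0,\gamma)$ retracts it onto that slice.

We say that a property holds \emph{eventually} if it holds on $\mathcal C(N,\delta)\cap\{t>0\}$ for some $N,\delta$. These sets are non-empty, and any two contain a third. They therefore generate a filter, along which $J_N\to\W_N$ for each $N$. The filter depends only on $(D_l)$.

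\begin{lemma}[Mini-batches are typical]\label{lem:batch}
Let $G_n=\sqrt n(\rho_n-\rho)$. The batches can be coupled with $(D_l)$ so that, for all $N$ and $\delta$, we have $(n^{-1/2},G_n)\in\mathcal C(N,\delta)$ on events of probability tending to one.
\end{lemma}

\begin{proof}
Put $G_n^m=\sum_{B\in\mathcal P_m}G_n(B)\rho(\cdot|B)$. By the central limit theorem and Skorokhod's representation, we may assume that $G_n^m\to G^m$ almost surely for every $m$. We then draw each batch conditionally on these projections. Consider the polygonal path
\[
(0,G^m)\ \to\ (0,G_n^m)\ \to\ (0,G_n)\ \to\ (n^{-1/2},G_n).
\]
By \eqref{eq:paths}, its starting point lies in $\mathcal C(N,\delta/4)$ with probability close to one when $m$ is large. For fixed $m$, the first segment shrinks to a point as $n\to\infty$.

On the second segment, the change of $L_k$ is a sum of terms $M_k(\cdots)$ with bounded coefficients. Each argument is $G_n^m$ or $G_n-G_n^m$, and at least one is of the second kind. These two measures are uncorrelated, with covariances $\Gamma_m-\Gamma_0$ and $\Gamma_\infty-\Gamma_m$. Expand the second moment of such a term in the sample indices. Perfect pairings contribute at most $C_k\omega_k(\Delta_m)$, and all other non-zero patterns contribute at most $C_k/n$. So the change is small in probability when $m$ and $n$ are large.

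On $\mathcal E_n$, the change of $J_N$ along the third segment is at most
\[
n^{-1/2}+n^{N/2}\sum_{k>N}\|L_k(\rho_n-\rho)\|.
\]
This tends to zero in probability by Lemma~\ref{lem:taylor}. Taking $m$ large and then $n\to\infty$ keeps the whole path in $\mathcal C(N,\delta)$ with probability arbitrarily close to one.
\end{proof}

\subsection{Sign conditions stabilize}

\begin{lemma}[Leading terms]\label{lem:leading}
Let $\Lambda$ be a deterministic Banach-valued analytic map on an open set $O\subset\R\times H^N$. There are deterministic analytic maps $\Lambda_j$, $j\ge0$, such that almost surely on $\{\W_N\in O\}$ one of the following holds.
\begin{enumerate}
\item Eventually $\Lambda\circ J_N=0$.
\item For some $j$, we have $\Lambda_j(\W_{N+j})\ne0$, and eventually $\Lambda\circ J_N=t^j\Lambda_j\circ J_{N+j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\Lambda_0=\Lambda$. With $k=N+j$, define
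\[
\Lambda_{j+1}(t,v_1,\dots,v_{k+1})=
\frac{\Lambda_j(t,v_1,\dots,v_{k-1},v_k+tv_{k+1})-\Lambda_j(0,v_1,\dots,v_k)}{t}
\]
wherever both terms are defined. This extends analytically across $t=0$. Its domain contains $(0,v)$ whenever $(0,v_1,\dots,v_N)\in O$.

Choose $\delta$ so that $O$ contains the $\delta$-ball around $\W_N$, and put $c_i(\gamma)=\Lambda_i(J_{N+i}(0,\gamma))$. By induction, on $\mathcal C(N,\delta)$,
\[
\Lambda(J_N(t,\gamma))=\sum_{i<j}t^ic_i(\gamma)+t^j\Lambda_j(J_{N+j}(t,\gamma)).
\]
If $\Lambda_i(\W_{N+i})=0$, Lemma~\ref{lem:identity} shows that $c_i$ vanishes near $G^m$ for large $m$. It then vanishes on the whole connected slice of $\mathcal C(N,\delta)$ at $t=0$. If this happens for every $i$, analyticity in $t$ gives the first alternative. Otherwise, the least $j$ with $\Lambda_j(\W_{N+j})\ne0$ gives the second.
\end{proof}

Let $D\subset\mathbb C^d$ be bounded, open, convex and invariant under conjugation. Write $\mathcal A(D)$ for the real Banach algebra of bounded holomorphic functions on $D$ that are real at real points. For $d=0$, this is $\R$.

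\begin{proposition}[Elimination]\label{prop:elim}
Fix a compact semialgebraic set $B\subset D\cap\R^d$, analytic maps $\Lambda^1,\dots,\Lambda^k$ from an open set $O\subset\R\times H^N$ to $\mathcal A(D)$, and a set $\Sigma\subset\{-,0,+\}^k$. Put
\[
Z(t,\gamma)=\big\{\theta\in B:\big(\operatorname{sign}\Lambda^i(J_N(t,\gamma))(\theta)\big)_{i\le k}\in\Sigma\big\}.
\]
Almost surely on $\{\W_N\in O\}$:
\begin{enumerate}
\item $Z(t,\gamma)$ is eventually empty or eventually non-empty.
\item For some finite $Q$, eventually $Z(t,\gamma)$ has at most $Q$ points whenever it is finite.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $d$. Each step reduces to countably many deterministic instances, so the exceptional null sets can be combined.

\textbf{Step 1: Non-zero limits.}
By Lemma~\ref{lem:leading}, we may discard the maps that eventually vanish and divide the others by powers of $t>0$. There are countably many possible outcomes. After increasing $N$, it suffices to work on the event that every $\Lambda^i(\W_N)$ is a non-zero function. For $d=0$, continuity finishes the proof. For $d\ge1$, add the non-zero polynomials defining $B$ to the list of functions. Membership in $B$ then becomes part of the sign condition.

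\textbf{Step 2: Countably many charts.}
A \emph{chart} consists of rational affine coordinates $(\theta',\theta_d)$ and rational $\alpha,\beta>0$ such that the complex polydisc $\{|\theta'|_\infty\le2\alpha,\ |\theta_d|\le\beta\}$ lies in $D$. It is \emph{good for} $v\in O$ if no $\Lambda^i(v)$ vanishes on $\{|\theta'|_\infty\le2\alpha,\ |\theta_d|=\beta\}$. This is an open condition on $v$.

Every point of $B$ lies in the real box $\{|\theta'|_\infty<\alpha,\ |\theta_d|<\beta\}$ of a chart that is good for $\W_N$. To see this, choose a real line through the point on which $\prod_i\Lambda^i(\W_N)$ is not identically zero. Choose a small zero-free circle around the point in the complexified line, and then a small $\alpha$. Finally, perturb the data to be rational. Finitely many such boxes cover $B$. It therefore suffices to treat one fixed chart, with $\theta$ restricted to $[-\alpha,\alpha]^{d-1}\times(-\beta,\beta)$.

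\textbf{Step 3: Removing one variable.}
When the chart is good for $v$, Weierstrass preparation writes $f=\Lambda^i(v)$ as a nowhere vanishing factor times a monic polynomial $P_i$ in $\theta_d$. The roots of $P_i$ are the zeros of $f(\theta',\cdot)$ in $|\theta_d|<\beta$. Its coefficients are polynomials in the power sums
\[
\frac1{2\pi\mathrm i}\oint_{|z|=\beta}z^j\,\frac{\partial_zf(\theta',z)}{f(\theta',z)}\dd z .
\]
Thus they are analytic functions of $v$ with values in $\mathcal A(\{|\theta'|_\infty<2\alpha\})$. On the real box, the nowhere vanishing factor has the sign of $f(0,\beta)$. This sign and $\deg P_i$ are locally constant in $v$. We fix them by splitting the domain into countably many open sets.

By the Tarski--Seidenberg theorem, the existence of a suitable $\theta_d\in(-\beta,\beta)$ is a sign condition on finitely many polynomials in the coefficients of the $P_i$. The projection of our set to $\theta'$ is therefore an instance of the proposition in dimension $d-1$. This proves the first claim.

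If the set is finite, so is its projection, whose size is bounded by induction. Each finite fiber consists of roots of the $P_i$, so it has at most $\sum_i\deg P_i$ points. This proves the second claim.
\end{proof}

This proof used only three facts about the filter: $J_N\to\W_N$ along it, $J_N$ is a polynomial function of $J_{N+1}$, and the alternatives of Lemma~\ref{lem:leading} hold. We will use it once more with a simpler filter.

\subsection{Proofs of \S\ref{sec:limit}}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The function $U_{\rho+t\gamma}\in H$ is a polynomial function of $J_1(t,\gamma)$. On a smaller complex neighborhood of $\Theta$, its derivatives depend on it linearly and continuously in the supremum norm. So Prop.~\ref{prop:elim}, applied on powers of $\Theta$, covers the following countably many statements about its critical points in $\Theta$:
\begin{itemize}
\item[(A)] There is a degenerate critical point, or there are two distinct critical points with equal values.
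\item[(B$_q$)] There are $q$ distinct critical points.
\item[(C$_{q,I}$)] There are $q$ critical points with strictly increasing values, the first of which lies in the rational box $I$.
\end{itemize}
Almost surely, each is eventually true or eventually false.

Use the coupling of Lemma~\ref{lem:batch}. By Borel--Cantelli, every subsequence of batch sizes has a further subsequence along which, almost surely,
\begin{equation}\label{eq:along}
\text{for all }N,\delta,\quad(n^{-1/2},G_n)\in\mathcal C(N,\delta)\text{ for all large }n.
\end{equation}

\textbf{Step 1: Statement (A) is eventually false.}
Otherwise it holds on some $\mathcal C(N,\delta)\cap\{t>0\}$. This set is open and contains some $(n^{-1/2},G_n)$. Every pair with the same finite supports as $\rho_n$ and with nearby weights would then lie outside $\mathcal R$. This contradicts Prop.~\ref{prop:finite}. Together with \eqref{eq:along}, it follows that $\mathbb P(\rho_n\in\mathcal R)\to1$, which proves the first claim.

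\textbf{Step 2: The lowest critical point converges.}
Eventually all critical points in $\Theta$ are non-degenerate, so there are finitely many. Their number is eventually bounded, by the second part of Prop.~\ref{prop:elim}. By (B$_q$), it is eventually equal to a constant $q$, and $q\ge1$ by \eqref{eq:along}. For this $q$, statement (C$_{q,I}$) says that the lowest critical point lies in $I$. For every rational box, that point is thus eventually inside or eventually outside. By compactness of $\Theta$, it converges along the filter to a point $\theta_\infty$ determined by $(D_l)$.

When $\rho_n\in\mathcal R$, the lowest critical point of $U_{\rho_n}$ is $\theta_n=\hat\pi_n(\phi)$. So $\theta_n\to\theta_\infty$ almost surely along every subsequence satisfying \eqref{eq:along}. Hence $\theta_\infty$ is measurable, and $\theta_n\to\theta_\infty$ in probability along the full sequence.

Since $U_{\rho_n}\to U_\rho$ uniformly on $\Theta$ in probability, $\theta_\infty$ minimizes $U_\rho$. Set $\Pi=\pi_{\theta_\infty,\rho}$. By Lemma~\ref{lem:reduction}, $u_n:=u_{\theta_n,\rho_n}\to u_{\theta_\infty,\rho}$ uniformly in probability. This proves the second claim. By the first claim, the limit law is the same for every choice of $\hat\pi_n$.

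\textbf{Step 3: Total variation.}
The functions $e^{u_n}$ lie in a fixed compact subset of $C(\Z)$, by Lemma~\ref{lem:reduction}. For every bounded Borel $\psi$,
\[
\E|(\mu_n\otimes\nu_n-\mu\otimes\nu)(\psi)|\le2\|\psi\|_\infty/\sqrt n .
\]
Covering the compact set by finite nets gives, with the supremum over Borel functions,
\[
\sup_{|\chi|\le1}\E|(\mu_n\otimes\nu_n-\mu\otimes\nu)(\chi e^{u_n})|\to0.
\]
Also $\E\|e^{u_n}-e^{u_{\theta_\infty,\rho}}\|_\infty\to0$ by bounded convergence. The third claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mixture}]
Applying $(\alpha,\beta)$ preserves the law of the batches and maps solutions to solutions. The first claim thus follows from Thm.~\ref{thm:limit}.

In the balanced case, differentiate \eqref{eq:Uformula} in a direction $\gamma=(\dot\mu,\dot\nu)\in\M$. The marginal densities equal one, so differentiating the total mass gives $\pi(\dot u)=0$. Therefore
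\[
L_1(\gamma)(\theta)=\dot\pi(h+u)=\dot\mu(f_1)+\dot\nu(f_2).
\]
It follows that $\pi\mapsto W_1(\pi(\phi))$ is a continuous version of $\mathbb G(f_\pi)$ on $\Sol(\rho)$. By Lemma~\ref{lem:batch} with $N=1$, the function $V_n=\sqrt n(U_{\rho_n}-U_\rho)$ tends to $W_1$ uniformly on $\Theta$ in probability. For every minimizer $\theta$ of $U_\rho$, optimality of $\theta_n$ gives $V_n(\theta_n)\le V_n(\theta)$. In the limit, $\theta_\infty$ minimizes $W_1$ among these points.

If $\Pi=\pi_0$ almost surely, then the centered Gaussian variable $\mathbb G(f_\pi-f_{\pi_0})$ is non-negative for every solution $\pi$. Its variance is zero, so all solutions have the same potentials.
\end{proof}

\subsection{Proofs of \S\ref{sec:unique} and \S\ref{sec:alg}}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
We already know that $\mathcal R$ is weakly open and that its pairs have unique solutions.

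\textbf{Step 1: Density.}
Statement (A) is eventually false. Each $\mathcal C(N,\delta)$ contains $(t,G^m)$ for some $m$ and all small $t$. Hence, for almost every realization, $\rho+tG^m\in\mathcal R$ for some $m$ and all small $t>0$. This pair has a step density with respect to $\rho$, whose logarithm is uniformly $O(t)$. Approximate that logarithm in $L^1(\rho)$ by continuous functions with the same uniform bound. Since $\mathcal R$ is weakly open, we obtain arbitrarily small $a\in C(\T)$ with $\rho^a\in\mathcal R$.

Applying this to each pair $\rho^{a_0}$ proves density. Openness follows from continuity of $a\mapsto\rho^a$.

\textbf{Step 2: Random fields.}
Let $a$ be a random field, and let $\Lambda$ be a deterministic analytic map on an open subset of $C(\T)$. We claim that, almost surely, $\Lambda(a)=0$ implies that $\Lambda$ vanishes near $a$.

If it does not, some mixed derivative along the $e_j$ is non-zero at $a$. Taking one of least order gives a mixed derivative $\Lambda'$, possibly $\Lambda$ itself, and an index $j$ with
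\[
\Lambda'(a)=0\ne\partial_{e_j}\Lambda'(a).
\]
Such points are isolated on each line parallel to $e_j$. Conditioning on all coefficients except $\zeta_j$ shows that they have probability zero. There are countably many choices of $(\Lambda',j)$, so the claim follows.

Now let ``eventually'' mean ``for all $a'$ in a neighborhood of $a$'', and take $J_N(a')=a'$ and $\W_N=a$. The claim gives the alternatives of Lemma~\ref{lem:leading}, with $j=0$. So the proof of Prop.~\ref{prop:elim} applies. By Lemma~\ref{lem:reduction} and separability, countably many open sets cover $C(\T)$, on each of which $a'\mapsto U_{\rho^{a'}}$ is analytic into some $\mathcal A(D)$ with $D\supset\Theta$. Almost surely, the truth value of (A) is therefore constant near $a$. By Step 1 it is false, and $\rho^a\in\mathcal R$.

\textbf{Step 3: The bias.}
Let $\rho\in\mathcal R$. By the implicit function theorem, its non-degenerate minimizer extends to a critical point that depends holomorphically on the function $U$, near $U_\rho$. After shrinking $\V$, we get an admissible map $\gamma\mapsto\theta(\gamma)$, which gives the unique minimizer whenever $\rho+\gamma$ is a pair. The density $p(\gamma)=\exp u_{\theta(\gamma),\rho+\gamma}\in C(\Z)$ is also admissible.

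For a Borel function $|\chi|\le1$, define
\[
\Psi(\gamma)=\int\chi\,p(\gamma)\dd\big((\mu+\gamma|_\X)\otimes(\nu+\gamma|_\Y)\big).
\]
Apply the first part of Lemma~\ref{lem:taylor} to $p$ and multiply the expansions. This shows that $\Psi$ satisfies the hypotheses of the second part, with constants independent of $\chi$. We have $\Psi(0)=\pi^\star(\chi)$, and $\Psi(\rho_n-\rho)=\hat\pi_n(\chi)$ on $\mathcal E_n$. The linear term $\Psi_1(\rho_n-\rho)$ is bounded and centered. The higher terms contribute $O(1/n)$ on $\mathcal E_n$, and $\mathcal E_n^c$ has exponentially small probability. Hence $|\bar\pi_n(\chi)-\pi^\star(\chi)|\le C_\rho/n$, uniformly in $\chi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:remedy}]
The accepted points are i.i.d.\ samples from $\rho^a$. As $\|a\|_\infty\to0$, we have $\|\rho^a-\rho\|\to0$, and minimizers of $U_{\rho^a}$ can accumulate only at minimizers of $U_\rho$. By continuity of $u_{\theta,\rho}$, when $s$ is small, every solution for $\rho^a$ is within $\delta$ in total variation of a solution for $\rho$. Now apply parts 1 and 3 of Thm.~\ref{thm:unique}.
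\end{proof}

\end{document}
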